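# More Data is Better at Every Sample Size: Exact Monotonicity of Tuned Ridge and Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Karkada, Ghosh and Belkin showed that a deterministic *estimate* of the risk of random feature (RF) regression decreases with the numbers of samples and features when the ridge is tuned optimally. We prove the sample-wise statement for the *true* expected risk. For Gaussian data with any covariance spectrum, any target and any noise level, one more sample never increases the optimally tuned risk, and outside two trivial cases it strictly lowers it. The result holds at every sample size, in finite or infinite dimension, and for every realization of the random features. It settles a 2020 conjecture of Nakkiran, Venkat, Kakade and Ma, previously known for isotropic covariates and in asymptotic limits. The proof uses an exact formula for the risk and an explicit random update of the ridge that improves all targets at once. We also show that the exact width-wise statement can fail when each network tunes its own ridge.

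## 1 Introduction

A well-tuned learning rule is expected to benefit from more data. Without tuning this can fail: least squares has a risk peak near the interpolation threshold, and anisotropic data can produce several peaks. It is natural to ask whether a single ridge parameter always suffices to remove them.

What would a complete answer say? Let $R_n(\delta)$ be the expected test error of ridge regression with $n$ samples and ridge $\delta$. We would like to know that
$$
\inf_{\delta}R_{n+1}(\delta)\le \inf_\delta R_n(\delta)\qquad\text{for every } n. \tag{1}
$$
Nakkiran et al. (2021) proved (1) for isotropic Gaussian covariates. They gave a non-Gaussian counterexample and conjectured that (1) holds for every Gaussian covariance. Theorem 1 of Simon et al. (2024) covers arbitrary spectra and targets, together with an analogous statement for width, but it concerns a deterministic approximation to $R_n$. Known approximation errors can exceed the value of one sample, so that theorem does not imply (1).

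We prove (1) by working with the risk itself. Our contributions are:

- An exact double-integral formula for the risk of Gaussian ridge regression with arbitrary covariance (Proposition 1).
- A proof of (1), with a characterization of equality, for ridge, kernel and RF regression on Gaussian data (Theorem 1 and Corollary 1).
- An explicit randomized ridge update, independent of the target and the noise, under which the new sample always helps (Theorem 2).
- An example in which width one beats infinite width when each network tunes its own ridge (Proposition 2).

## 2 Related work

**Monotonicity under optimal regularization.** The finite-sample theorem of Nakkiran et al. (2021) uses singular value interlacing and needs isotropy. Their anisotropic variant replaces the usual penalty by one built from the population covariance. Patil and Du (2023) prove the conjecture under proportional asymptotics, and Patil, Du and Tibshirani (2024) extend this to distribution shift and negative ridge. Both allow non-Gaussian data, but neither compares consecutive finite sample sizes. Ruben et al. (2025) extend the theorem of Simon et al. (2024) to ensembles, again for the deterministic estimate. We borrow from Simon et al. and from Patil and Du the idea of raising the ridge as data are added.

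**Accuracy of risk estimates.** Cheng and Montanari (2024) prove non-asymptotic error bounds for the ridge estimate, and Defilippis, Loureiro and Misiakiewicz (2024) do so for RF regression. In the latter work the relative error is typically of order $n^{-1/2}+k^{-1/2}$, up to logarithms, where $k$ is the width. Such bounds give approximate monotonicity under conditions on the spectrum and ridge. Kim (2026) studies finite-width corrections at fixed ridge and finds that they can have either sign.

**Exact formulas.** Recher, Kieburg, Guhr and Zirnbauer (2012) use supersymmetry to write the eigenvalue density of real correlated Wishart matrices as a double integral. Proposition 1 is a formula of the same kind and starts from the same Gaussian representation of an inverse determinant. We derive it by ordinary calculus.

## 3 Preliminaries

We observe i.i.d. inputs $\mathcal X=(x_1,\dots,x_n)$ with labels $f_*(x_m)+\mathcal N(0,\sigma^2)$, collected in a vector $\mathbf y$. Kernel ridge regression (KRR) with kernel $K$ and ridge $\delta>0$ predicts
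$$
f(x)=\boldsymbol\alpha^\top\mathbf y,\qquad \boldsymbol\alpha=(\mathbf K_{\mathcal X\mathcal X}+\delta \mathbf I)^{-1}\mathbf k_{\mathcal Xx}.
$$
Averaging over the training set and the test point, define
$$
R_n(\delta)=\mathbb E\,(f(x)-f_*(x))^2+\sigma^2,\qquad R_n^*=\inf_{\delta>0}R_n(\delta).
$$
With no data the predictor is zero, and we write $R_0=R_0^*$ for its risk. RF regression with features $\psi_1,\dots,\psi_k$ is KRR with kernel $\frac1k\sum_j\psi_j(x)\psi_j(x')$.

For a kernel of finite rank, admitting $\delta=0$ does not change $R_n^*$. Indeed, the ridge weights converge to the minimum-norm weights and are no larger in norm, so dominated convergence applies whenever the ridgeless risk is finite.

### 3.1 Eigenstructure and the Gaussian data assumption

In an orthonormal eigenbasis, write
$$
K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x'),\qquad f_*=\sum_jv_j\phi_j .
$$
Here $\sum_j\lambda_j<\infty$, $\sum_jv_j^2<\infty$, and $\lambda_1$ is the largest eigenvalue. Zero eigenvalues are allowed.

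**Assumption 1 (Gaussian data).** The variables $\phi_j(x)$ are independent standard Gaussians.

This is the data half of the Gaussian ansatz of Simon et al. (2024), and we assume it throughout. It holds exactly for linear regression with centered Gaussian covariates and a linear target.

Let $\boldsymbol\phi_i=(\phi_i(x_m))_{m\le n}$, and define the *risk of mode $i$* by
$$
G_i^n(\delta)=\mathbb E\,(\phi_i(x)-\boldsymbol\alpha^\top\boldsymbol\phi_i)^2 .
$$
Changing the sign of one mode leaves $\boldsymbol\alpha$ unchanged, so cross terms between modes have mean zero. Label noise contributes $\sigma^2(1+\mathbb E\|\boldsymbol\alpha\|^2)$, exactly as a mode with eigenvalue $0$ and coefficient $\sigma$ would. Counting the noise as such a mode,
$$
R_n(\delta)=\sum_i v_i^2\,G_i^n(\delta),\qquad R_0=\sum_iv_i^2. \tag{2}
$$

## 4 More data is better at every sample size

### 4.1 An exact formula for the risk

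For a set $J$ of modes, define the power series coefficient
$$
e_m^J(\delta)=[s^m]\;e^{\delta s}\prod_{j\notin J}(1+\lambda_js).
$$
Thus superscripts list deleted modes, and $e^J_m=0$ for $m<0$. Fix a target mode $i$, and put $m_i=3$ and $m_j=1$ for $j\ne i$. For $a>0$ and $u\in[0,1]$, set
$$
\Pi_j=1+2\lambda_ja+\lambda_j^2a^2u^2,\qquad
\bar\ell_j=\frac{\lambda_ja+\lambda_j^2a^2u^2}{\Pi_j},\qquad
g=e^{-\delta a}\prod_j\Pi_j^{-m_j/2}.
$$
Finally, write
$$
\langle H\rangle_1=\int_0^\infty H(a,0)\,da,\qquad
\langle H\rangle_n=(n-1)\int_0^\infty\!\!\int_0^1H(a,u)\,a^{n-1}u^{n-2}\,du\,da\quad(n\ge2).
$$

> **Proposition 1 (Exact risk).** For finitely many modes, $n\ge1$ and $\delta>0$,
> $$
> G_i^n(\delta)=\Big\langle g\Big(\delta a\,e_n+\sum_jm_j\,e_n^j\,\bar\ell_j\Big)\Big\rangle_n. \tag{3}
> $$

**Deriving the formula.** The risk of mode $i$ is the $\lambda_i$-derivative of an expected ratio of two Gram determinants. Writing the denominator as a Gaussian integral leaves two scalar variables, and the numerator can then be averaged exactly. Appendix A gives the proof.

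**Plan of attack.** By (2), it suffices to find one distribution of ridges at sample size $n+1$ that lowers the risk of every mode on average.

### 4.2 The exact "more data is better" property

> **Theorem 1 (More data is better).** For every eigenstructure, every $\sigma^2\ge0$ and all integers $n'>n\ge0$,
> $$
> R_{n'}^*\le R_n^* .
> $$
> The inequality is strict if and only if $\sum_i\lambda_iv_i^2>0$ and $R_n^*>0$.

For the linear kernel, this proves Conjecture 1 of Nakkiran et al. (2021). Equality occurs only when the target has no learnable component or the risk is already zero.

> **Corollary 1 (RF regression).** Fix any square-integrable features $\psi_1,\dots,\psi_k$. Then Theorem 1 holds for RF regression with these features, with $(\lambda_i,v_i)$ the eigenstructure of their kernel.

*Proof.* The feature kernel has finite rank, and Assumption 1 is invariant under orthogonal changes of basis. ∎

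The corollary holds for each draw of the features, so it needs no assumption on their distribution or number. Theorem 1 follows from a stronger statement, which applies at any starting ridge.

> **Theorem 2 (A ridge update for all targets).** Let $\lambda_1>0$, $n\ge1$ and $\delta>0$. Put $F_n=e_n^{1}$, the coefficient with the top mode deleted. Draw $\delta'$ independently of the data, with
> $$
> \mathbb P(\delta'>t)=\frac{F_n(\delta)}{F_n(t)},\qquad t\ge\delta .
> $$
> Then, for every target and noise level,
> $$
> \mathbb E\,R_{n+1}(\delta')\le R_n(\delta)-c_n\,\frac{\lambda_1^3\,F_n(\delta)}{\big(\delta+\sum_j\lambda_j\big)^{n+3}}\,R_0, \tag{4}
> $$
> where $c_n>0$ depends only on $n$.

The explicit gain in (4) serves to prove strictness, and we have not optimized it. Theorem 2 is proved in Appendix B and Theorem 1 in Appendix C.

### 4.3 A worked example

Take one mode, no noise and $n=1$. Then $F_1(t)=t$, so $\delta'=\delta/U$ with $U$ uniform on $(0,1)$. With $\eta=\lambda_1/\delta$ small, direct calculation gives
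$$
G_1^1(\delta)=\mathbb E(1+\eta\chi_1^2)^{-2}=1-2\eta+9\eta^2+O(\eta^3),
$$
$$
\mathbb E\,G_1^2(\delta')=\mathbb E(1+\eta U\chi_2^2)^{-2}=1-2\eta+8\eta^2+O(\eta^3).
$$
The update preserves the amount of signal learned to first order, and the extra sample lowers the second-order term.

## 5 More features need not be better for the exact risk

Corollary 1 lets each network use the ridge that is best for its own features. Under the same convention, the width-wise statement is false, even with Gaussian weights.

> **Proposition 2.** Let $n=1$, $\sigma=0$ and $f_*=\phi_2$. Draw features $\psi=\zeta_1\phi_1+\sqrt\eta\,\zeta_2\phi_2$, with $\zeta_1,\zeta_2$ independent standard Gaussians. There are absolute constants $c,C>0$ such that, for all small $\eta>0$,
> $$
> \mathbb E_\zeta\,R_1^*(\text{width }1)\le1-c\sqrt\eta<1-C\eta^2\le R_1^*(\text{infinite width}).
> $$

A narrow network occasionally draws a well-aligned feature, and it can regularize its other draws away. The proof is in Appendix D. There is no conflict with Simon et al. (2024), whose deterministic estimate does not describe these rare draws.

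## 6 Discussion

For Gaussian data, optimal ridge regularization removes sample-wise double descent exactly, whatever the covariance. The sample-wise half of "more is better" therefore needs no asymptotic limit or risk approximation.

We have not proved an exact version of the width-wise half. Proposition 2 rules one out when the ridge may depend on the features. If one ridge must be chosen before Gaussian features are drawn, our results leave exact monotonicity in either $n$ or $k$ open. It would also be useful to know which non-Gaussian distributions satisfy (1).

## Appendix A. Derivation of the exact risk formula

The generating function gives, for $j\notin J$,
$$
e_m^J=e_m^{Jj}+\lambda_je_{m-1}^{Jj},\qquad
m\,e_m^J=\delta e_{m-1}^J+\sum_{l\notin J}\lambda_le_{m-1}^{Jl},\qquad
\partial_\delta e_m^J=e_{m-1}^J. \tag{5}
$$
In this appendix, an extra index $0$ stands for the ridge. We set $\omega_0=\delta$ and $\lambda_0=0$, and deleting $0$ has no effect. For modes, $\omega_j=\lambda_j$. Write $\theta_j(t)=1/(1+\lambda_jt)$ and $\ell_j(t)=1-\theta_j(t)$.

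### A.1 The risk as a derivative

Let $\mathbf K_n$ be the training Gram matrix, and let $\mathbf K_{n+1}$ include the test point. The Schur complement formula gives
$$
V:=\frac{\det(\mathbf K_{n+1}+\delta \mathbf I)}{\det(\mathbf K_n+\delta \mathbf I)}
=\min_{\boldsymbol\alpha}\Big\{\sum_j\lambda_j(\phi_j(x)-\boldsymbol\alpha^\top\boldsymbol\phi_j)^2+\delta(1+\|\boldsymbol\alpha\|^2)\Big\}.
$$
The minimizer is the KRR vector $\boldsymbol\alpha$, so $\partial_{\lambda_i}V=(\phi_i(x)-\boldsymbol\alpha^\top\boldsymbol\phi_i)^2$. Since $\|\boldsymbol\alpha\|\le\|\mathbf k_{\mathcal Xx}\|/\delta$, we may differentiate under the expectation:
$$
G_i^n=\partial_{\lambda_i}\mathbb EV .
$$

### A.2 Averaging the determinant ratio

Use
$$
\det(\mathbf K_n+\delta \mathbf I)^{-1}=(2\pi)^{-n}\int_{\mathbb R^{n\times2}}e^{-\frac12\operatorname{tr}X^\top(\mathbf K_n+\delta \mathbf I)X}\,dX .
$$
For $n\ge2$, Lebesgue measure induces on the unordered eigenvalues $t_1,t_2$ of $X^\top X$ a density proportional to $|t_1-t_2|(t_1t_2)^{(n-3)/2}$. This is the standard Wishart Jacobian (Muirhead, 1982). For $n=1$, it induces a multiple of Lebesgue measure on the two half-axes.

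Put $t_1+t_2=2a$ and $t_1t_2=a^2u^2$, so that $\Pi_j=(1+\lambda_jt_1)(1+\lambda_jt_2)$. In both cases the induced integral is proportional to $\langle\cdot\rangle_n$. Functions of $(t_1,t_2)$ inside these brackets are understood to be symmetrized.

By rotational invariance of the training rows, we may take $XX^\top$ diagonal. The exponential then tilts two rows of the Gaussian data matrix, changing their variances to $\theta_j(t_1)$ and $\theta_j(t_2)$. For $n=1$, one of these is the test row, with tilt zero. The normalizing factor of the tilt is $g_0=e^{-\delta a}\prod_j\Pi_j^{-1/2}$.

Now expand the numerator by Cauchy–Binet. Distinct permutation terms in each minor are orthogonal. Its expectation is therefore a sum of products of second moments, over assignments of each row to a mode or to the ridge, with no mode used twice. If the tilted rows use $j$ and $l$, the other $n-1$ rows contribute $(n-1)!\,e_{n-1}^{jl}$. Hence
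$$
\mathbb EV=\langle g_0Q_{n-1}\rangle_n,\qquad
Q_m^J:=\sum_{j,l}\omega_j\omega_l\,e_m^{Jjl}\,\theta_j(t_1)\theta_l(t_2), \tag{6}
$$
where $j,l\notin J$ and either $j\ne l$ or $j=l=0$. The constant in (6) is fixed by setting all eigenvalues to zero, when both sides equal $\delta$.

### A.3 Taking the derivative

Separating mode $i$ gives
$$
Q_{n-1}=Q_{n-1}^i+\lambda_iQ_{n-2}^i+\lambda_i\sum_{l\ne i}\omega_le_{n-1}^{il}\big[\theta_i(t_1)\theta_l(t_2)+\theta_l(t_1)\theta_i(t_2)\big].
$$
Also $\partial_{\lambda_i}\log g_0=-\frac12[t_1\theta_i(t_1)+t_2\theta_i(t_2)]$. Differentiating (6) and using the symmetry in $t_1,t_2$,
$$
G_i^n=\Big\langle g_0\theta_i(t_1)\Big\{Q_{n-2}^i-t_1Q_{n-1}^i+\sum_{l\ne i}\omega_le_{n-1}^{il}\theta_l(t_2)\big[2-3\ell_i(t_1)-\ell_i(t_2)\big]\Big\}\Big\rangle_n .
$$

For a mode $j\notin\{i,l\}$, the first identity in (5) gives
$$
\lambda_j\theta_j(t_1)\big(e_{n-2}^{ijl}-t_1e_{n-1}^{ijl}\big)=\lambda_je_{n-2}^{ijl}-\ell_j(t_1)e_{n-1}^{il}.
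$$
Sum over $j$, add the ridge term, and apply the second identity in (5). With $N(t)=\delta t+\sum_{j\ne i}\ell_j(t)$, this yields
$$
Q_{n-2}^i-t_1Q_{n-1}^i=\sum_{l\ne i}\omega_le_{n-1}^{il}\theta_l(t_2)\big[n-1-N(t_1)+\ell_l(t_1)\big].
$$

Next observe that
$$
2t_1\partial_{t_1}\log\big(t_1^{(n-1)/2}|t_1-t_2|\,g_0\theta_i(t_1)\big)=n-1-N(t_1)-3\ell_i(t_1)+\frac{2t_1}{t_1-t_2}.
$$
For $n\ge2$, integration by parts in $t_1$ therefore replaces $n-1-N(t_1)$ by $3\ell_i(t_1)-2t_1/(t_1-t_2)$, with no boundary terms. The same replacement is valid for $n=1$: both expressions vanish on the axis $t_1=0$, and on the other axis we integrate $\partial_{t_1}(t_1g_0\theta_i(t_1))$. Thus
$$
G_i^n=\sum_{l\ne i}\omega_le_{n-1}^{il}\Big\langle g_0\theta_i(t_1)\theta_l(t_2)\Big[\frac{2t_2}{t_2-t_1}-\ell_i(t_2)+\ell_l(t_1)\Big]\Big\rangle_n .
$$

Put the expression multiplying $g_0$ over the denominator $\Pi_i\Pi_l$, and symmetrize. The first term in the square bracket gives the numerator $1+2\lambda_ia+\lambda_i\lambda_la^2u^2$. The other two give $(\lambda_l-\lambda_i)a$. Since $g=g_0/\Pi_i$, we obtain $G_i^n=\langle gH^{(i)}\rangle_n$, where for any mode $j$
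$$
H^{(j)}=\delta e_{n-1}^j(1+\lambda_ja)+\sum_{\text{modes }l\ne j}e_{n-1}^{jl}\big[\lambda_l+m_l(\lambda_j-\lambda_l)\bar\ell_l\big].
$$

Let $\bar N=\delta a+\sum_lm_l\bar\ell_l=-a\partial_a\log g$. By (5), $(\lambda_j-\lambda_l)e_{n-1}^{jl}=e_n^l-e_n^j$, and so
$$
H^{(j)}=\delta a\,e_n+\sum_lm_le_n^l\bar\ell_l+e_n^j\,(n-\bar N).
$$
The last term contributes nothing, because $a^{n-1}g(n-\bar N)=\partial_a(a^ng)$. This proves Proposition 1. It also shows that
$$
G_i^n=\langle gH^{(1)}\rangle_n\qquad\text{for every } i. \tag{7}
$$
∎

## Appendix B. Proof of Theorem 2

Until Section B.5, assume there are finitely many modes, all with positive eigenvalues. Fix the target mode $i$. The index $l$ always runs over modes other than $1$.

We write the improvement as a gain $S$ minus a loss $T$. Two integrations by parts then make their integrands comparable pointwise.

### B.1 Notation and elementary identities

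Set $w=1-u^2$, $\ell_j=\ell_j(a)$ and $L_j=\lambda_j^2a^2u^2/\Pi_j$. Since $\Pi_j=(1+\lambda_ja)^2(1-\ell_j^2w)$,
$$
L_j=\frac{\ell_j^2u^2}{1-\ell_j^2w},\qquad
\bar\ell_j=\frac{\ell_j(1-\ell_jw)}{1-\ell_j^2w},\qquad
-u\partial_u\log g=Y:=\sum_jm_jL_j .
$$
Define
$$
\nu=\sqrt{1-\ell_1^2w}\in[u,1],\qquad r_l=\frac{\ell_l}{\ell_1},\qquad
h_l=\frac{1-\ell_1\ell_lw}{1-\ell_l^2w},\qquad x_l=\frac{r_l\nu^2}{1-\ell_1\ell_lw},
$$
$$
\hat h_l=h_l+(m_l-1)\frac{(\ell_1-\ell_l)(1-\ell_lw)}{(1-\ell_l)(1-\ell_l^2w)} .
$$
In particular, $\hat h_l=h_l$ unless $l=i$. Direct substitution gives
$$
\lambda_l+m_l(\lambda_1-\lambda_l)\bar\ell_l=\lambda_l(1+\lambda_1a)(1-\ell_l)\hat h_l, \tag{8}
$$
$$
0\le x_l\le r_l\le1,\qquad h_l=\frac1{1+r_l-x_l},\qquad L_l=L_1r_lh_lx_l . \tag{9}
$$
We also have
$$
u\partial_u\hat h_l=2m_lL_1h_l^2x_l(1-x_l),\qquad h_l\ge\frac{1+\nu}2. \tag{10}
$$
The derivative follows from (8) and $\partial_wh_l=-\ell_l(\ell_1-\ell_l)/(1-\ell_l^2w)^2$. The inequality follows from
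$$
(2h_l-1-\nu)(1-\ell_l^2w)=(1-\nu)\big(1-r_l(1+\nu)\big)^2.
$$
Finally, if $i\ne1$, then $1-\ell_iw\ge1-\ell_i$ gives
$$
\hat h_i\ge h_i+\frac{2(\ell_1-\ell_i)}{1-\ell_i^2w}=h_i\big(1+2\ell_1(1-x_i)\big)\ge1. \tag{11}
$$

### B.2 Averaging over the new ridge

Write $F_m=e_m^1$ and $F_m^l=e_m^{1l}$. Define the following functions of the ridge, with primes denoting their derivatives:
$$
b=\frac{F_n}{F_{n-1}},\quad b_l=\frac{F_n^l}{F_{n-1}^l},\quad
p_0=\frac\delta b,\quad p_l=\frac{\lambda_lF_{n-1}^l}{F_n}=\frac{\lambda_l}{\lambda_l+b_l},\quad q_l=\frac{F_{n-1}^l}{F_{n-1}} .
$$
By (5),
$$
p_0+\sum_lp_l=n,\qquad 0\le q_l\le1,\qquad\sum_l(1-q_l)\le n-1. \tag{12}
$$
Let $\tau$ be exponential with mean $1/a$, and set
$$
\Delta_l=p_l(\delta)-\mathbb E\,p_l(\delta+\tau),\qquad A=\delta a+\sum_lq_l\ell_l\hat h_l,
$$
$$
d\mu=(1+\lambda_1a)\,g\,a^{n-2}u^{n-2}\,du\,da .
$$

**Lemma 1.** We have $G_i^n(\delta)-\mathbb E\,G_i^{n+1}(\delta')=F_{n-1}\,(S-T)$, where
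$$
S=\int(1-u)(YA-u\partial_uA)\,d\mu,\qquad T=n\int u\,ab\sum_l\Delta_l(1-\hat h_l)\,d\mu .
$$

*Proof.* By (7) and (8),
$$
G_i^n(\delta)=F_n\Big\langle(1+\lambda_1a)g\Big(p_0+\sum_lp_l(1-\ell_l)\hat h_l\Big)\Big\rangle_n
=F_{n-1}\big\langle a^{-1}(1+\lambda_1a)gA\big\rangle_n .
$$
At sample size $n+1$ and ridge $t$, the coefficients $F_np_0$ and $F_np_l$ become $tF_n(t)$ and $\lambda_lF_n^l(t)$. The function $g$ gains a factor $e^{-(t-\delta)a}$.

The density of $\delta'$ is $F_n(\delta)F_{n-1}(t)/F_n(t)^2$. After multiplication by this density, the coefficients become
$$
F_n(\delta)\,p_0(t)\qquad\text{and}\qquad F_n(\delta)\,(p_l+\lambda_lp_l')(t).
$$
The second expression comes from differentiating $1-p_l=F_n^l/F_n$.

Integrating in $t$ against $e^{-(t-\delta)a}$ gives $a^{-1}$ times an expectation over $\tau$. We have $\mathbb E\,p_l'(\delta+\tau)=-a\Delta_l$, and (12) gives $\mathbb E\,p_0(\delta+\tau)=p_0+\sum_l\Delta_l$. Therefore, by Tonelli's theorem,
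$$
\mathbb E\,G_i^{n+1}(\delta')=F_{n-1}\Big\langle a^{-2}(1+\lambda_1a)g\Big(A+ab\sum_l\Delta_l(1-\hat h_l)\Big)\Big\rangle_{n+1}.
$$
Subtract, using the integration by parts identity, valid for all $n\ge1$,
$$
\langle H\rangle_n-\langle H/a\rangle_{n+1}=\iint a^{n-1}u^{n-2}(1-u)(-u\partial_uH)\,du\,da .\qquad∎
$$

**Lemma 2.** There are functions $\kappa_l(a)\in[0,1]$, with $\kappa_i=0$ if $i\neq1$, such that $z_l=\kappa_lq_l\ell_l$ and $Z=\sum_lz_l$ satisfy
$$
Z\le1,\qquad a\partial_az_l=\varepsilon_lz_l,\qquad 2T\le n\int Zu(1-\nu)\,d\mu,
$$
where $\varepsilon_l=\kappa_l(1-\ell_l)$.

*Proof.* We have $e_n^J=\prod_{j\notin J}(1+\lambda_j\partial_\delta)\,\delta^n/n!$. Each operator $1+\lambda\partial_\delta$ preserves real-rootedness, by the classical application of Rolle's theorem to $e^{\delta/\lambda}P(\delta)$. The coefficients of $e_n^J$ are nonnegative, so its roots are nonpositive.

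Consequently, each of $b$ and $b_l$ has the form $1/\sum_my_m$, where $y_m=1/(\delta+s_m)$ and $s_m\ge0$. Its first and second derivatives are
$$
\frac{\sum y_m^2}{(\sum y_m)^2}\in(0,1],\qquad
2\,\frac{(\sum y_m^2)^2-\sum y_m\sum y_m^3}{(\sum y_m)^3}\le0 .
$$
So these functions are increasing and concave. Jensen's inequality now gives
$$
0\le\Delta_l\le p_l-\frac{\lambda_l}{\lambda_l+b_l+b_l'/a}=p_l\,\frac{b_l'}{b_l'+a(\lambda_l+b_l)} .
$$

For $l\ne i$, let $\varepsilon_l$ be the last fraction. Since $b_l'\le1$, we have $\kappa_l:=\varepsilon_l/(1-\ell_l)\le1$. Then $z_l=ab\,p_l\varepsilon_l$, which implies $a\partial_az_l=\varepsilon_lz_l$ and $z_l\le-bp_l'$. By (12),
$$
Z\le-b\sum_lp_l'=bp_0'=1-\delta b'/b\le1 .
$$
Finally, the term $l=i$ in $T$ is nonpositive by (11). In every other term, $ab\Delta_l\le z_l$ and $0\le1-h_l\le(1-\nu)/2$. ∎

### B.3 Comparing the gain and the loss

Put
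$$
\gamma=\frac{1+4\nu}5,\qquad\Gamma=\frac{2+4\nu}5 .
$$
Omitting the subscript $l$ from $h,\hat h,x,r,\kappa$, define
$$
M_l=\begin{cases}
2h-4h^2x(1-x)-h\big(\Gamma-(1+\nu)x/\ell_1\big)_+-\Gamma\kappa\big(1-\kappa(1-\ell_l)\big),&l\ne i,\\[3pt]
2\hat h(1+3rhx)-12h^2x(1-x)-h\big(\Gamma-(1+\nu)x/\ell_1\big)_+,&l=i.
\end{cases}
$$

**Lemma 3.**
$$
2(S-T)\ge\int(1-u)L_1\Big[(2-\Gamma)\delta a+\sum_lq_l\ell_lM_l\Big]d\mu .
$$

*Proof.* **Step 1: integration by parts.** Let
$$
\beta=Z\big[(1-u)\gamma L_1-u(1-\nu)\big],\qquad\Xi=Z(1-u)\Gamma L_1 .
$$
Integration by parts in $u$ and in $a$, respectively, gives
$$
\int\big[(n-1-Y)\beta+u\partial_u\beta\big]d\mu=0,\qquad
\int\big[(\bar N-n+1-\ell_1)\Xi-a\partial_a\Xi\big]d\mu=0 .
$$
There are no boundary terms, even when $n=1$. Both $\beta$ and $\Xi$ vanish at $u=1$. They and the displayed integrands are bounded by $au$ times a polynomial in $a$, while $g\le e^{-\delta a}$.

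Add these two integrands to $nZu(1-\nu)$, and call the sum $(1-u)W$. By Lemma 2,
$$
2T\le\int(1-u)W\,d\mu.
$$
To compute $W$, put $\rho=(1-\nu)/(1-u)$ and $D=\ell_1-\bar\ell_1$, and use
$$
u\partial_u\nu=\nu L_1,\quad u\partial_uL_1=2L_1(1-L_1),\quad a\partial_a\nu=-\nu D,\quad a\partial_aL_1=2L_1(1-\bar\ell_1).
$$
The result is
$$
\begin{aligned}
W={}&Z\Big[u\rho\big(Y-\tfrac15L_1\big)+\gamma L_1(n+1-Y-2L_1)+\tfrac45\nu L_1^2\Big]\\
&+ZL_1\Big[\Gamma(\bar N-n-1-\ell_1+2\bar\ell_1)+\tfrac45\nu D\Big]-\Gamma L_1\sum_lz_l\varepsilon_l .
\end{aligned}
$$
Let $\sum'$ run over all modes other than $1$, together with two additional copies of $i$. Thus $Y=L_1+Y'$, where $Y'=\sum'L_j$. Collecting terms,
$$
W=Z\Big\{L_1\Big[\Gamma\delta a-\frac{n+1}5+C\Big]+{\sum}'\Phi_j\Big\}-\Gamma L_1\sum_lz_l\varepsilon_l, \tag{13}
$$
where
$$
C=\tfrac45u\rho-\tfrac{3+8\nu}5L_1+2\Gamma\bar\ell_1-\tfrac25D,\qquad
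\Phi_j=u\rho L_j+L_1(\Gamma\bar\ell_j-\gamma L_j).
$$

**Step 2: three pointwise bounds.** With $\xi=u/\nu\in[0,1]$,
$$
L_1=\ell_1^2\xi^2,\qquad
u\rho=u\ell_1^2\frac{1+u}{1+\nu}\le\ell_1^2\nu\xi,\qquad
D=\frac{\ell_1^2-L_1}{1+\ell_1}\ge\frac{\ell_1^2(1-\xi^2)}2 .
$$
Also $2\bar\ell_1=1+L_1-1/\Pi_1\le1+L_1$. Hence
$$
C\le\Gamma+\tfrac15\ell_1^2\big(4\nu\xi(1-\xi)-1\big)\le\Gamma. \tag{14}
$$

For every mode $j$,
$$
\Gamma\bar\ell_j-\gamma L_j-\frac15=\frac{4\nu\lambda_ja-1}{5\Pi_j}\le\frac{4\nu^2\lambda_j^2a^2}{5\Pi_j}.
$$
The last expression times $L_1$ equals $\frac45\ell_1^2L_j$. Since $u\rho\le\nu$,
$$
\Phi_j\le\tfrac15L_1+(1+\nu)L_j. \tag{15}
$$

For $l\ne1$, we also have $L_1(\ell_lh_l-\bar\ell_l)=DL_l$. Therefore $\Phi_l=\Gamma L_1\ell_lh_l+L_l(u\rho-\gamma L_1-\Gamma D)$. Here
$$
u\rho-\gamma L_1-\Gamma D\le\ell_1^2\Big[\nu\xi-\frac15-\frac{2\nu}5(1+\xi^2)\Big]\le\frac{\ell_1^2}5(\nu\xi-1)\le0,
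$$
so
$$
\Phi_l\le\Gamma L_1\ell_lh_l. \tag{16}
$$

**Step 3: summation.** For each $l$, use (16) with weight $q_l$ and (15) with weight $1-q_l$. Use (15) for the two additional copies of $i$. By (12), the total weight on (15) is at most $n+1$, so the terms $L_1/5$ are absorbed by the term $-(n+1)L_1/5$ in (13). With (9), (14) and $Z\le1$, this gives
$$
W\le Z(1+\nu)Y'+L_1\Big[\Gamma\delta a+\Gamma\sum_lz_l(1-\varepsilon_l)+\sum_lq_l\ell_lh_l\Big(\Gamma-\frac{(1+\nu)x_l}{\ell_1}\Big)_+\Big].
$$
On the other hand, (10) gives
$$
2(YA-u\partial_uA)=2AY'+L_1\Big[2\delta a+\sum_lq_l\ell_l\big(2\hat h_l-4m_lh_l^2x_l(1-x_l)\big)\Big].
$$
By (10) again, $Z(1+\nu)\le2\sum_{l\ne i}q_l\ell_lh_l$. The coefficient of $Y'$ in the difference is therefore nonnegative. If $i\ne1$, it is at least $2q_i\ell_i\hat h_i$, and $Y'\ge3L_i=3L_1r_ih_ix_i$. Subtracting the two displays proves the lemma. ∎

### B.4 The remaining scalar inequality

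**Lemma 4.** For every $l$, $M_l\ge\ell_1/60$.

*Proof.* **Case $l\ne i$.** Put $y=r-x\ge0$, so that $h=1/(1+y)$. From $1+\nu\le2h$ and $\Gamma\le\frac35(1+\nu)$,
$$
\frac\Gamma{h^2}\le\frac{8h-2}{5h^2}\le\frac{6+4y}5,\qquad
\Big(\Gamma-\frac{(1+\nu)x}{\ell_1}\Big)_+\le h\Big(\frac65-2x\Big)_+ .
$$
The affine function $x\mapsto\kappa(1-\kappa(1-x))$ is at most $\frac14,\frac12,1$ at $x=0,\frac12,1$, respectively. It is therefore bounded by $\varphi(x)=\max\{x,(1+2x)/4\}$. Since $\ell_l\le r=x+y$,
$$
0\le\kappa\big(1-\kappa(1-\ell_l)\big)\le\min\{1,\varphi(x)+y\}.
$$
The last term of $M_l$, divided by $h^2$, thus has magnitude at most $\frac65\varphi(x)+2y$. As $2/h=2+2y$,
$$
\frac{M_l}{h^2}\ge2-4x(1-x)-\Big(\frac65-2x\Big)_+-\frac65\varphi(x)=
\begin{cases}
4x^2-\frac{13}5x+\frac12,&0\le x\le\frac12,\\[2pt]
4x^2-\frac{16}5x+\frac45,&\frac12\le x\le\frac35,\\[2pt]
4x^2-\frac{26}5x+2,&\frac35\le x\le1.
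\end{cases}
$$
The minima of these quadratics over $\mathbb R$ are $\frac{31}{400}$, $\frac4{25}$ and $\frac{31}{100}$. Since $h\ge\frac12$, we get $M_l\ge\frac{31}{1600}>\frac1{60}$.

**Case $l=i$.** By (11) and $r\ge x$, we have $M_i/h\ge B-(\frac65-x/\ell_1)_+$, where
$$
B=2+4\ell_1(1-x)+h(18x^2-12x)=2h(1-3x)^2+2(1-h)+4\ell_1(1-x).
$$
The second form shows that $B\ge2\ell_1$ for $x\le\frac12$ and $B\ge\frac12$ for $x\ge\frac12$. Moreover,
$$
4\ell_1(1-x)+x/\ell_1\ge4\sqrt{x(1-x)}\ge8hx(1-x),
$$
so the first form gives
$$
B+x/\ell_1-\tfrac65\ge\tfrac45+h(10x^2-4x)\ge\tfrac25.
$$
Thus $M_i\ge\frac25h\ell_1\ge\ell_1/5$. ∎

### B.5 Putting it together

Lemmas 1, 3 and 4 give
$$
G_i^n(\delta)-\mathbb E\,G_i^{n+1}(\delta')\ge\frac1{120}\int(1-u)L_1\ell_1\Big[\delta aF_{n-1}+\sum_lF_{n-1}^l\ell_l\Big]d\mu .
$$
Restrict the integral to $a\le1/(\delta+\sum_j\lambda_j)$. There $g\ge e^{-3}$, $\ell_j\ge\lambda_ja/2$ and $L_1\ge u^2\ell_1^2$. By (5), the bracket is at least $naF_n/2$. Integrating $a^{n+2}u^n(1-u)$ yields
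$$
\mathbb E\,G_i^{n+1}(\delta')\le G_i^n(\delta)-c_n\frac{\lambda_1^3F_n(\delta)}{(\delta+\sum_j\lambda_j)^{n+3}}. \tag{17}
$$

Now take any summable spectrum and any mode $i$, including the noise mode. Approximate the spectrum in $\ell^1$ by finite positive spectra that contain mode $i$ and have the same $\lambda_1$. The Gram matrices converge in every $L^p$, so $G_i^n$ and $G_i^{n+1}$ converge at each positive ridge. The coefficients $F_m$, and hence the densities of $\delta'$, converge pointwise. Fatou's lemma preserves (17). Multiplying by $v_i^2$ and summing as in (2) proves (4). ∎

## Appendix C. Proof of Theorem 1

Expanding the resolvent at large ridge gives
$$
R_n(\delta)=R_0-\frac{2n}\delta\sum_i\lambda_iv_i^2+O(\delta^{-2}). \tag{18}
$$
Suppose first that $\sum_i\lambda_iv_i^2=0$. Every mode with $v_i\ne0$ then has $G_i^n=1+\mathbb E\|\boldsymbol\alpha\|^2\ge1$, so $R_n^*=R_0$ for all $n$.

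Now suppose that $\sum_i\lambda_iv_i^2>0$. Equation (18) gives $R_1^*<R_0$. For $n\ge1$, Theorem 2 gives
$$
R_{n+1}^*\le\mathbb E\,R_{n+1}(\delta')\le R_n(\delta)\qquad\text{for every }\delta>0,
$$
which proves monotonicity. If $R_n^*=0$, equality is forced. It remains to prove $R_{n+1}^*<R_n^*$ when $n\ge1$ and $R_n^*>0$.

By (18), a minimizing sequence of ridges for $R_n$ is bounded. Let $\delta_*\ge0$ be a limit point. If $F_n(\delta_*)>0$, the gain in (4) stays bounded away from zero along a subsequence, and we are done.

Otherwise, $\delta_*=0$ and the number $m\ge1$ of positive eigenvalues is at most $n$. Let $\Lambda$ be their diagonal matrix, $\Phi$ the corresponding $n\times m$ Gaussian data matrix, and $\mathbf W=\Phi^\top\Phi$. The ridge coefficients are the least squares coefficients multiplied by $(\mathbf W+\delta\Lambda^{-1})^{-1}\mathbf W$. This matrix tends to the identity as $\delta\to0$, and its norm is at most $\|\Lambda^{1/2}\|\|\Lambda^{-1/2}\|$. By dominated convergence, or Fatou's lemma when the limit is infinite, $R_n(\delta)$ tends to the least squares risk.

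Let $s^2$ be the total power in the zero-eigenvalue modes, including noise. The least squares risk is zero if $s=0$. If $s>0$, it is
$$
s^2(1+\mathbb E\operatorname{tr}\mathbf W^{-1})=\begin{cases}s^2\big(1+\frac m{n-m-1}\big),&n\ge m+2,\\ \infty,&n\in\{m,m+1\},\end{cases}
$$
by the inverse Wishart mean (Muirhead, 1982). Since $0<R_n^*<\infty$, we must have $s>0$ and $n\ge m+2$. The same limit at sample size $n+1$ gives
$$
R_{n+1}^*\le s^2\Big(1+\frac m{n-m}\Big)<R_n^*.\qquad∎
$$

## Appendix D. Proof of Proposition 2

**Infinite width.** The kernel has eigenvalues $1$ and $\eta\le1$. Let $\xi_j=\phi_j(x_1)$. The fitted coefficients are
$$
(\hat v_1,\hat v_2)=\frac{(\xi_1\xi_2,\ \eta\xi_2^2)}{\delta+\xi_1^2+\eta\xi_2^2},
$$
so $R_1(\delta)\ge1+\mathbb E\hat v_1^2-2\mathbb E\hat v_2$. We have
$$
\mathbb E\hat v_1^2\ge \frac{c_0}{\max(1,\delta)^2},\qquad c_0=\mathbb E\frac{\xi_1^2\xi_2^2}{(1+\xi_1^2+\xi_2^2)^2}>0.
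$$
For $\delta\ge1$, it follows that $R_1(\delta)\ge1+c_0/\delta^2-2\eta/\delta\ge1-\eta^2/c_0$. For $\delta\le1$, we have $\mathbb E\hat v_2\le\mathbb E[\eta\xi_2^2/(\xi_1^2+\eta\xi_2^2)]$, which tends to zero with $\eta$. Hence $R_1(\delta)\ge1$ on this range when $\eta$ is small.

**Width one.** Normalize the feature to unit variance, which only rescales the ridge. Its squared correlation with the target is $\omega^2=\eta\zeta_2^2/(\zeta_1^2+\eta\zeta_2^2)$. This is at least $\frac12$ with probability $\frac2\pi\arctan\sqrt\eta$. On that event, ridge $1$ has risk
$$
1-\omega^2+\mathbb E\,\frac{\omega^2+(1-\omega^2)\xi^2}{(1+\xi^2)^2}\le1-\frac12\,\mathbb E\frac{\xi^2}{1+\xi^2},\qquad\xi\sim\mathcal N(0,1).
$$
Off that event, letting $\delta\to\infty$ shows that the optimal risk is at most $1$. Averaging gives the bound $1-c\sqrt\eta$. ∎
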